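# Two Agents Generalize, Three Do Not: Distributed $Q$-Learning with Private Costs Under a Bit Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ agents who observe one controlled Markov chain, incur private costs, and seek an $\varepsilon$-optimal policy for the averaged discounted cost. The $Q$-factors of the averaged problem lie in a known class of $M$ functions, of linear dimension $d$. The individual mean costs are bounded but otherwise arbitrary. A centralized learner needs about $\varepsilon^{-2}\log M$ samples, however large $d$ is. We determine, up to polylogarithmic factors, the worst-case sample complexity when the agents exchange polylogarithmically many bits. For two agents it is $\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-2}$. For three or more it is $d\,\varepsilon^{-2}$, which can be exponentially larger. Thus, from three agents on, no such protocol improves in the worst case on averaging linear statistics. For two agents we also obtain the full trade-off between samples and bits. The three-agent bound cannot be proved by cutting the network in two. It rests on a multi-scale construction of signed measures whose tensor powers stay bounded on product sets.

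## I. Introduction

### A. Background and Motivation

In the model of Kar, Moura and Poor [1], a network of agents watches a common controlled state. Each agent sees only its own cost, and the goal is the policy that minimizes the averaged discounted cost. Forwarding every cost to a central learner would solve the problem, but is too expensive when bits are scarce. The $\mathcal{QD}$-learning scheme of [1] instead averages tables of $Q$-factors among neighbors. Its authors prove convergence and ask whether distributed learning is slower than centralized learning.

Tables suit only small state spaces. In large ones a centralized learner uses function approximation, and its sample size depends on the logarithm of the size $M$ of a function class. Averaging, however, commutes only with linear fitting. One can replace the class by its linear span, but the sample size then grows with the dimension $d$ of the span, which may be exponential in $\log M$.

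The difficulty comes from the private costs. The structure belongs to the network average, and an individual cost need have none: it may contain transfers between agents that cancel in the sum. No agent can therefore fit the class to its own data. We ask whether a network with few bits can still exploit nonlinear structure. With polylogarithmically many bits, and up to polylogarithmic factors, the answer is as follows.

| Learner | Samples necessary and sufficient |
|---|---|
| Centralized | $\varepsilon^{-2}$ |
| Two agents | $\min\{d\,\varepsilon^{-2},\ \varepsilon^{-4}\}$ |
| Three or more agents | $d\,\varepsilon^{-2}$ |

For example, suppose the averaged cost depends on one unknown feature out of $d$, and $1/\varepsilon$ is a large power of $\log d$. Two agents need a number of samples polylogarithmic in $d$. Three agents need about $d$.

Distributed $Q$-learning with private costs has finite-time guarantees in the tabular case [2], and the model has been extended to function approximation [3], [4]. These works exchange real vectors and do not bound what arbitrary protocols can do. Sample-efficient learning with logarithmically many rounds is known when each agent samples its own copy of a common environment [5]–[7]. There each agent could eventually learn alone. The same is true in distributed sparse estimation [8], [9]. Regression with additively shared data is treated in [10], for linear classes.

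The closest lower bounds come from communication complexity. Finding a large coordinate in a noisy sum of two vectors is hard [11], [12], but those arguments yield the full dimension only when the vectors may be very large. Linear sketches are known to be optimal for unbounded streams [13], and for modular sums with many players [14]. Such statements can fail for bounded inputs [15]. In our bounded setting they do fail for two agents, so no two-party reduction can prove our three-agent bound. Gaps between three-party complexity and all two-party cuts were shown in [16] by counting Latin squares.

Several ingredients are borrowed:

- Eliminating one party by Cauchy–Schwarz goes back to [17], and the resulting operator on pairs resembles the one in [18].
- Approximating an acceptance probability by a low-degree polynomial follows Razborov [19].
- The role of repeated doubling was suggested by the Kalton–Peck quasi-linear map [20].
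- The two-agent encoder is a Lipschitz form of the regularity lemma of [21].
- The two-agent converse adapts [11], using the Fisher information bound of [22].

The main new ingredient is a family of signed measures whose negative parts cancel from one scale to the next (Lemmas IV.3 and IV.4).

Section II gives the model. Section III describes the learning scheme and states the main results. Section IV contains the deterministic tools, Section V analyzes the scheme, Section VI proves the lower bounds, and Section VII concludes.

### B. Notation

The Euclidean norm is $\|\cdot\|$, the $j$-th unit vector is $e_j$, and $\delta_a$ is the unit mass at $a$. On $\mathbb R^T$ we also use $\langle v,v'\rangle_T=T^{-1}\sum_t v_tv'_t$ and its norm $\|\cdot\|_T$. Logarithms are natural. The positive constants $c,C$ may change from line to line. In Theorem III.2 and Section V they may depend on the parameters $\gamma,\kappa,\tau$ introduced below. Elsewhere they are absolute.

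## II. System Model

Let $\mathcal X$ and $\mathcal U$ be finite state and action sets, $p^u_{i,j}$ the unknown transition probabilities, and $\gamma\in(0,1)$ the discount factor. Put $H=1/(1-\gamma)$. All agents observe $\mathbf x_0,\mathbf u_0,\dots,\mathbf u_{T-1},\mathbf x_T$. Only agent $n$ observes the cost vector $c_n=(c_n(t))_{t<T}$.

**(M.1)** *The pair $(\mathbf x_t,\mathbf u_t)$ is adapted to a filtration $\{\mathcal F_t\}$, and $\mathbb P(\mathbf x_{t+1}=j\mid\mathcal F_t)=p^{\mathbf u_t}_{\mathbf x_t,j}$. The cost $c_n(t)$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the difference $c_n(t)-m_n(\mathbf x_t,\mathbf u_t)$ is centered and $1$-sub-Gaussian, where $|m_n|\le1$. The costs of different agents may be dependent.*

Let $\bar m=N^{-1}\sum_n m_n$. The Bellman operator of the averaged problem is

$$\mathcal Gf(i,u)=\bar m(i,u)+\gamma\sum_jp^u_{i,j}\min_vf(j,v),$$

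with fixed point $Q^*$. Fix an initial law $\rho$. For a stationary policy $\pi$, let $\mu^\pi$ be its normalized discounted occupancy measure and $J(\pi)=H\sum\mu^\pi\bar m$ its cost. The policy is *$\varepsilon$-optimal* if $J(\pi)\le\min J+\varepsilon$.

The next two conditions are of the kind commonly used for centralized learning with function approximation [23], [24].

**(M.2)** *The agents know two classes $\mathcal Q,\mathcal Q'$, each of at most $M$ functions bounded by $H$, with $Q^*\in\mathcal Q$ and $\mathcal G\mathcal Q\subset\mathcal Q'$. The set $\mathcal D=\{f'-f:f\in\mathcal Q,\ f'\in\mathcal Q'\}$ spans a space of dimension $d\ge1$.*

**(M.3)** *For some $\kappa\ge1$ and integer $\tau\ge1$, we have $\mathbb P((\mathbf x_t,\mathbf u_t)=(i,u)\mid\mathcal F_{t-\tau})\ge\mu^\pi(i,u)/\kappa$ for all $t\ge\tau$, all $(i,u)$ and all deterministic stationary $\pi$.*

**(M.4)** *In a $B$-bit protocol the agents share a random seed and write on a common board. The seed, the trajectory so far and the board are public, and they determine who writes next. A bit may depend on the public information and on the writer's own costs and randomness. At most $B$ bits are written in total, whatever the data. Agent 1 outputs a stationary policy.*

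Our lower bounds thus allow a complete network and any number of rounds. Our algorithm needs only one pass up and one pass down a spanning tree. In the random networks of [1], the links that are active with positive probability contain such a tree.

The lower bounds concern the following simple family.

**Definition II.1.** Let $d\ge2$ and $0<\varepsilon\le1/8$. Let $\chi_1,\dots,\chi_d:\mathcal X\to\{\pm1\}$ be any known features that are orthonormal in $L^2(\rho)$. The *single-feature family* consists of all instances satisfying (M.1) in which $\mathcal U=\{\pm1\}$, the states are i.i.d. with law $\rho$ whatever the actions, and

$$\bar m(i,u)=4\varepsilon\,(1\pm u\chi_j(i))\tag{1}$$

for some unknown index $j$ and sign.

Every function (1) has minimum zero over $u$. Hence (M.2) holds with $\mathcal Q=\mathcal Q'$ equal to these $2d$ functions. With independent uniform actions, (M.3) holds with $\tau=1$ and $\kappa=2$. The features may be the coordinates of $\{\pm1\}^d$, or the columns of a Hadamard matrix. In the latter case $d$ is the number of states.

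## III. Distributed $Q$-Learning Under a Bit Budget

For $f\in\mathcal Q$ define the residual $r_f\in\mathbb R^T$ by

$$r_f(t)=\frac1N\sum_nc_n(t)+\gamma\min_vf(\mathbf x_{t+1},v)-f(\mathbf x_t,\mathbf u_t).$$

Identify a function $h$ on $\mathcal X\times\mathcal U$ with the vector $(h(\mathbf x_t,\mathbf u_t))_{t<T}$. All agents know the list

$$\mathcal H=\Big\{\pm h/(\|h\|_T+T^{-1/2}):h\in\mathcal D\Big\},$$

and hence the seminorm $|v|_*=\max_{h\in\mathcal H}\langle v,h\rangle_T$. The scheme looks for an $f$ with $|r_f|_*$ small. It has parameters $\eta\le\Delta$ and $k$, chosen in Section V.

1. *Local step.* The agents replace $r_f$ by a surrogate $\tilde r_f=v_1(f)+v_2+\dots+v_N$, where agent $n$ can compute the $n$-th term. For any $N$ they may take $\tilde r_f=Pr_f$, with $P$ a public linear map and $v_n=Pc_n/N$ for $n\ge2$. For $N=2$ they may instead take
$$\tilde r_f=\Psi(r_f-c_2/2)-\Psi(-c_2/2),\tag{2}$$
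where $\Psi$ is the nonlinear map of Lemma IV.1.
2. *Aggregation.* The seed supplies a Gaussian matrix $S$ with $k$ rows, independent of the data and scaled so that $\mathbb E\|Sv\|^2=\|v\|_T^2$. Each agent $n\ge2$ rounds $Sv_n$ to a grid of mesh $\eta/(10N\sqrt k)$. These vectors are summed along the tree. Agent 1 adds $Sv_1(f)$ and obtains $s_f$, with $\|s_f-S\tilde r_f\|\le\eta/10$ for every $f$.
3. *Selection.* Agent 1 picks an $f$ with $\|s_f\|\le2\Delta$ and $\max_{h\in\mathcal H}s_f\cdot Sh\le4\eta$, or any $f$ if there is none. It sends the index down the tree, and all agents adopt the greedy policy $\pi_f$.

### A. Main Results

Put $\ell=\log(d/\varepsilon)$. Call a protocol *successful* if it outputs an $\varepsilon$-optimal policy with probability at least $2/3$ on every instance of the single-feature family. It may choose the actions as any function of the public information.

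**Theorem III.1 (three or more agents).** *If $N\ge3$, every successful $B$-bit protocol with $T$ samples satisfies*

$$(B+\ell)^2\ \ge\ \frac{c}{\ell^{6}}\,\min\Big\{\frac{d}{\varepsilon^2T},\ \frac1{\varepsilon^2},\ d\Big\}.$$

**Theorem III.2 (achievability).** *Assume (M.1)–(M.3). Let $0<\varepsilon<1$, $\bar\ell=\log(2MNT)$ and $T\ge C\bar\ell/\varepsilon^2$. With probability at least $0.9$ the scheme gives all agents the same $\varepsilon$-optimal policy. The number of bits on each link of the tree is at most*

*(a) $C\bar\ell^{\,2}\big(1+\bar\ell^{\,2}/(\varepsilon^4T)\big)$ for $N=2$, with the surrogate (2);*

*(b) $C\bar\ell^{\,2}\big(1+d\bar\ell/(\varepsilon^2T)\big)$ for any $N$, with the linear surrogate.*

Part (b) is a routine use of linear sketching, included to show that Theorem III.1 is tight at small budgets. The bound in (a) does not involve $d$.

**Theorem III.3 (two or more agents).** *If $N\ge2$, every successful $B$-bit protocol with $T$ samples satisfies*

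$$B+\ell\ \ge\ \frac{c}{\ell^{2}}\cdot\frac{\min\{d,\varepsilon^{-2}\}}{1+\varepsilon^2T}.$$

**Corollary III.1.** *Fix $N\ge2$, $\gamma$, $\kappa\ge2$, $\tau$ and $a\ge3$, and let $M/\varepsilon$ be large. Let $B=\lceil\log^a(M/\varepsilon)\rceil$, $2d\le M$ and $\min\{d,\varepsilon^{-2}\}\ge\log^{2a+7}(M/\varepsilon)$. Consider the number of samples a $B$-bit protocol needs to find an $\varepsilon$-optimal policy with probability $2/3$, in the worst case under (M.1)–(M.3). Up to powers of $\log(M/\varepsilon)$, this number is*

$$\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-2}\quad\text{if }N=2,\qquad\qquad d\,\varepsilon^{-2}\quad\text{if }N\ge3.$$

*Proof.* At these sample sizes, enlarged by logarithmic factors, Theorem III.2 uses $O(\log^2(M/\varepsilon))$ bits. Conversely, the hypothesis on $\min\{d,\varepsilon^{-2}\}$ forces the minimum in Theorem III.1 to be its first term. In Theorem III.3 it forces $\varepsilon^2T\ge1$. Solve each inequality for $T$. ∎

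**Remark III.1.** For two agents, Theorems III.2 and III.3 match up to logarithmic factors for all $T\ge C\bar\ell/\varepsilon^2$. At the centralized sample size and with $d\ge\varepsilon^{-2}$, about $\varepsilon^{-2}$ bits are needed, so forwarding the costs is essentially optimal.

**Remark III.2.** Merging any two of three agents gives, after rescaling, a two-agent instance to which Theorem III.2(a) applies. The obstruction in Theorem III.1 is therefore not visible across any single cut of the network.

## IV. Intermediate Results

The first lemma is what makes two agents special. It approximates a vector in a weak seminorm, in such a way that weakly close vectors have strongly close approximations.

**Lemma IV.1.** *Let $\mathcal H$ be a symmetric list of $n\ge2$ vectors in the unit ball of a Euclidean space, and let $|v|_*=\max_{h\in\mathcal H}\langle v,h\rangle$. For $V,\eta>0$ there is a map $\Psi$, bounded in norm by $V^2/(2\eta)$, such that*

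$$|v-\Psi(v)|_*\le\eta\ \text{ if }\|v\|\le V,\qquad\|\Psi(v)-\Psi(v')\|\le\frac{V\sqrt{\log n}}{2\eta}\,|v-v'|_*\ \text{ for all }v,v'.$$

*Proof.* Put $R=V^2/(2\eta)$ and $\beta=V^2/(4\log n)$. Let $p$ be the probability vector minimizing

$$\tfrac12\Big\|v-R\sum_hp_hh\Big\|^2+\beta\sum_hp_h\log p_h.$$

Set $\Psi=\Psi(v)=R\sum_hp_hh$ and $e=v-\Psi$. The minimizer is interior and satisfies $p_h\propto\exp(R\langle e,h\rangle/\beta)$. Since its entropy is at most $\log n$,

$$R|e|_*\le\langle e,\Psi\rangle+\beta\log n\le\|v\|^2/4+V^2/4.$$

This gives the first claim. Let primes denote the same objects for $v'$. Pinsker's inequality, applied in both directions, gives

$$\beta\|p-p'\|_1^2\le\beta\sum_h(p_h-p'_h)\log(p_h/p'_h)=\langle e-e',\Psi-\Psi'\rangle.$$

The right side is at most $R|v-v'|_*\|p-p'\|_1-\|\Psi-\Psi'\|^2$. Maximizing over $\|p-p'\|_1$ yields $\|\Psi-\Psi'\|^2\le R^2|v-v'|_*^2/(4\beta)$. ∎

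The rest of this section prepares the three-agent lower bound.

**Definition IV.1.** Consider a complex measure on $\mathbb Z^3$ written as a finite sum $\nu=\sum_\zeta A_\zeta\otimes\delta_{z_\zeta}$. Here each $A_\zeta$ is finitely supported on $\mathbb Z^2$ and has total mass $w_\zeta>0$, and the integers $z_\zeta$ need not be distinct. Put $w=\sum_\zeta w_\zeta$, and define a matrix indexed by pairs,

$$\mathcal A\big((x,x'),(y,y')\big)=\sum_\zeta\frac{A_\zeta(x,y)\,\overline{A_\zeta(x',y')}}{w_\zeta}.$$

The measure $\nu$ is *contractive* if, for some such representation, there are nonnegative measures $a,b$ on $\mathbb Z^2$, each finitely supported and of mass $w$, with

$$\Big|\sum_{p,q}\mathcal A(p,q)F(p)G(q)\Big|\le\tfrac12\sum_pa(p)|F(p)|^2+\tfrac12\sum_qb(q)|G(q)|^2\tag{3}$$

for all complex functions $F,G$ on $\mathbb Z^2$.

Sums and positive multiples of contractive measures are contractive. For a sum, concatenate the representations and add the inequalities (3). Contractivity is also preserved by dilating $\mathbb Z^3$ by a positive integer, and by the reflection $(x,y,z)\mapsto(y,x,-z)$.

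**Lemma IV.2.** *If $\nu$ is contractive with mass $w$, then for every $m$ and all functions $f,g,h$ on $\mathbb Z^m$ bounded by one,*

$$\Big|\int f(x)g(y)h(z)\,d\nu^{\otimes m}\Big|\le w^m.$$

*Proof.* Replacing $(F,G)$ by $(tF,G/t)$ in (3) shows that the bilinear form $\mathcal A$ has norm at most one on $L^2(a)\times L^2(b)$. Operator norms multiply under tensor products. Hence $\mathcal A^{\otimes m}$ has norm at most one on $L^2(a^{\otimes m})\times L^2(b^{\otimes m})$.

For $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)$, let $A_{\boldsymbol\zeta}$ and $w_{\boldsymbol\zeta}$ be the corresponding products. The integral equals $\sum_{\boldsymbol\zeta}h(z_{\boldsymbol\zeta})A_{\boldsymbol\zeta}(f,g)$. By Cauchy–Schwarz, its squared modulus is at most

$$w^m\sum_{\boldsymbol\zeta}\frac{|A_{\boldsymbol\zeta}(f,g)|^2}{w_{\boldsymbol\zeta}}=w^m\,\mathcal A^{\otimes m}(f\otimes\bar f,\ g\otimes\bar g)\le w^{2m}.\qquad∎$$

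Call a point $(x,y,z)$ *balanced* if $x-y-z=0$. Balanced points will represent private costs that cancel. The next lemma says that, in the presence of enough balanced mass, slightly more than four imbalances of size one offset a negative imbalance of size two.

**Lemma IV.3 (doubling).** *Let $W\ge16$ be an integer and $\varrho=4(1+11/W)$. There is a nonnegative measure $D$ on the balanced points of $\{0,\dots,W+1\}^3$, of mass at most $20W^2$, such that*

$$D+\varrho\,\delta_{(1,0,0)}-\delta_{(2,0,0)}$$

*is contractive.*

*Proof.* Take $z_1=z_2=z_3=0$, $z_4=1$, and

$$A_1=\sum_{t=1}^W\delta_{(t,t)}-\delta_{(2,0)},\qquad A_2=\sum_{t=0}^W\delta_{(t,t)}+\varrho\,\delta_{(1,0)},$$

$$A_3=8W\sum_{t=0}^W\delta_{(t,t)},\qquad A_4=8W\sum_{t=0}^W\delta_{(t+1,t)}.$$

The resulting measure has the stated form, and $D$ has mass $16W^2+18W+1\le20W^2$. We claim that, for real $F$ and $G$,

$$\sum_{p,q}\mathcal A(p,q)\,(F(p)-G(q))^2\ge0.\tag{4}$$

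The only negative terms come from $A_1$. They are $(F(2,t)-G(0,t))^2$ for $1\le t\le W$, and their mirror images with the two arguments exchanged. Each has weight $-1/(W-1)$. For $0\le s,t\le W$, the positive terms include:

- from $A_2$, the terms $(F(1,t)-G(0,t))^2$ and their mirror images, with weight $\varrho/(W+1+\varrho)$;
- from $A_3$, the terms $(F(s,t)-G(s,t))^2$, with weight $8W/(W+1)$;
- from $A_4$, the terms $(F(s+1,t+1)-G(s,t))^2$, with weight $8W/(W+1)$.

For $1\le t\le W$ we have the identity

$$\begin{aligned}F(2,t)-G(0,t)={}&[F(1,t)-G(0,t)]+[F(1,t-1)-G(0,t-1)]\\&+[F(2,t)-G(1,t-1)]-[F(1,t)-G(0,t-1)]\\&-[F(1,t-1)-G(1,t-1)].\end{aligned}$$

The first two brackets belong to $A_2$, the next two to $A_4$, and the last to $A_3$. Use $(\alpha+\alpha')^2\le(1+1/W)\alpha^2+(1+W)\alpha'^2$. The square of the left side is then at most $2(1+1/W)$ times the sum of squares of the first two brackets, plus $3(W+1)$ times the sum of squares of the last three.

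Sum over $t$ and over the mirror images. Each positive term is used at most twice. So (4) follows from

$$\frac{\varrho}{W+1+\varrho}\ge\frac{4(1+1/W)}{W-1},\qquad\frac{8W}{W+1}\ge\frac{6(W+1)}{W-1}.$$

These reduce to $W^2\ge15W+11$ and $W^2\ge10W+3$, both true for $W\ge16$.

Let $a$ and $b$ be the row and column sums of $\mathcal A$. Each has mass $w$. Setting $G=0$ or $F=0$ in (4) shows that they are nonnegative. Applying (4) to $(F,\pm G)$ gives (3) for real functions. For complex functions, multiply $F$ by a phase so that the sum in (3) is real. It then equals $\mathcal A(\operatorname{Re}F,\operatorname{Re}G)-\mathcal A(\operatorname{Im}F,\operatorname{Im}G)$, and the real case applies to each term. ∎

The third party enters only through $A_4$, which shifts $x$ against $y$ without creating an imbalance. Since $\varrho$ is close to $4$, the lemma can be iterated with little loss.

**Lemma IV.4.** *Let $K=2^L$ with $L\ge1$, and for $s\in\mathbb C$ put*

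$$Y_s=(1-s)\big(\delta_{(0,0,0)}+\delta_{(K,K,0)}\big)+s\big(\delta_{(K,0,0)}+\delta_{(0,K,0)}\big).$$

*There are a number $0<R\le2K^2$ and a nonnegative measure $D_*$ on balanced points, with*

$$\int(1+x^2+y^2+z^2)\,dD_*\le CL^5K^2,\tag{5}$$

*such that $\nu_s=D_*+R(\delta_{(1,0,0)}+\delta_{(0,1,0)})+Y_s$ is contractive whenever $|s|\le1$.*

*Proof.* Take $W=16L$, so that $\varrho^j\le2\cdot4^j$ for $j\le L$. For $0\le i<L$, dilate the measure of Lemma IV.3 by $2^i$ and multiply it by $\varrho^{L-1-i}$. Add these measures. The unbalanced parts telescope to

$$\varrho^L\delta_{(1,0,0)}-\delta_{(K,0,0)}.$$

Add the reflection of the whole sum. Put $R=\varrho^L$ and let $D_*$ be the balanced part. Scale $i$ contributes at most $C\,4^{L-i}W^2\cdot4^iW^2$ to the integral in (5), which proves (5).

Finally add $A\otimes\delta_0$, where

$$A=(1-s)(\delta_{(0,0)}+\delta_{(K,K)})+(1+s)(\delta_{(K,0)}+\delta_{(0,K)}).$$

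This has mass $4$. As a $2\times2$ matrix it is normal, with eigenvalues $2$ and $-2s$. Hence $A\otimes\bar A/4$ has norm one for $|s|\le1$, and (3) holds with $a=b$ the counting measure on $\{0,K\}^2$. The total is $\nu_s$. ∎

## V. Analysis of the Learning Scheme

### A. From Residuals to Policies

We use the self-normalized inequality of [25, Theorem 1]. Let the rows $\phi_t$ of a matrix $\Phi$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, centered and $\sigma$-sub-Gaussian. Then for $\lambda>0$, with probability at least $1-\alpha$,

$$\xi^\top\Phi(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top\xi\le\sigma^2\big(\log\det(I+\Phi^\top\Phi/\lambda)+2\log(1/\alpha)\big).\tag{6}$$

Write $r_f=(\mathcal Gf-f)+\xi_f$. By (M.1), $\xi_f$ meets these conditions with $\sigma=1+H$. Note that $r_{Q^*}=\xi_{Q^*}$.

**Lemma V.1.** *Let $\delta=C\sqrt{\bar\ell/T}$. With probability at least $0.97$, we have $N^{-1}\sum_n\|c_n\|_T^2\le200$, $|r_{Q^*}|_*\le\delta$, and*

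$$J(\pi_f)-\min J\le C(|r_f|_*+\delta)\quad\text{for all }f\in\mathcal Q.$$

*Proof.* The first bound fails with probability at most $0.01$, by Markov's inequality. Apply (6) with the single column $h\in\mathcal D$ and $\lambda=1$, and take a union bound over $h$ and $f$. With probability at least $0.99$, this gives $|\xi_f|_*\le\delta$ for all $f$.

For $h\in\mathcal D$ put $Z_j=h(\mathbf x_{j\tau},\mathbf u_{j\tau})^2/(4H^2)\in[0,1]$, for $1\le j\le n=\lfloor(T-1)/\tau\rfloor$. By (M.3), its conditional mean given $\mathcal F_{(j-1)\tau}$ is at least $q=\max_\pi\sum\mu^\pi h^2/(4H^2\kappa)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\mathbb E\exp(-\sum_jZ_j)\le e^{-nq/2}$. So with probability at least $0.99$, the bound $\sum_jZ_j\ge nq/2-\log(100M^2)$ holds for every $h$. By Cauchy–Schwarz,

$$\sum\mu^\pi|h|\le C(\|h\|_T+\delta)\quad\text{for all }h\in\mathcal D\text{ and deterministic }\pi.\tag{7}$$

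Now fix $f$, and put $h=\mathcal Gf-f\in\mathcal D$. Testing $h$ against its own normalization gives

$$\|h\|_T\le|h|_*+T^{-1/2}\le|r_f|_*+2\delta.$$

Let $v(i)=\min_uf(i,u)$. Substitute $\bar m(i,u)=h(i,u)+f(i,u)-\gamma\sum_jp^u_{i,j}v(j)$ into $J(\pi)$, use $f\ge v$, and telescope. As in [23], this gives

$$J(\pi)\ge\sum\rho v+H\sum\mu^\pi h,$$

with equality for $\pi=\pi_f$. Compare $\pi_f$ with a deterministic optimal policy and apply (7). ∎

Choose $\eta=c\varepsilon$ so that $C(7\eta+\eta)\le\varepsilon$ in the last bound of the lemma. The hypothesis on $T$ then ensures $\delta\le\eta$.

### B. Aggregation

**Lemma V.2.** *Suppose that $|r_{Q^*}|_*\le\eta$, that $\|\tilde r_{Q^*}\|_T\le\Delta$, and that $|\tilde r_f-r_f|_*\le2\eta$ for all $f$. Let $k=\lceil C\bar\ell\Delta^2/\eta^2\rceil$. With probability at least $0.99$ over $S$, the selected $f$ satisfies $|r_f|_*\le7\eta$.*

*Proof.* By the Johnson–Lindenstrauss lemma, with this probability

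$$|Sv\cdot Sv'-\langle v,v'\rangle_T|\le\frac{\eta}{10\Delta}\|v\|_T\|v'\|_T$$

for all $v,v'$ among the $\tilde r_f$, the $v_n$ with $n\ge2$, and the members of $\mathcal H$. Since $|\tilde r_{Q^*}|_*\le3\eta$, the function $Q^*$ passes both selection tests. If $f$ passes them, the first test gives $\|\tilde r_f\|_T\le3\Delta$. The second then gives $|\tilde r_f|_*\le5\eta$. ∎

### C. Proof of Theorem III.2

Work on the event of Lemma V.1, and put $V=15+2H$.

*(a)* Both arguments of $\Psi$ in (2) have norm at most $V$, and their difference is $r_f$. Lemma IV.1, applied with the inner product $\langle\cdot,\cdot\rangle_T$, gives

$$|\tilde r_f-r_f|_*\le2\eta,\qquad\|\tilde r_{Q^*}\|_T^2\le C\bar\ell\delta^2/\eta^2.$$

Take $\Delta^2=\eta^2+C\bar\ell^{\,2}/(T\eta^2)$.

*(b)* By Auerbach's lemma, the span of $\mathcal D$ has a basis of functions bounded by one in which the coefficients of any $h$ are at most $\|h\|_\infty$ in absolute value. Let $\Phi$ be the $T\times d$ matrix of this basis along the trajectory, and put

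$$P=\Phi(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top,\qquad\lambda=1/(dT).$$

The matrix $(I-P)\Phi$ has operator norm at most $\sqrt\lambda/2$. Hence $\|(I-P)h\|_T\le H/\sqrt T$ for $h\in\mathcal H$. Since $P$ is symmetric and $\|r_f\|_T\le V$, we obtain $|Pr_f-r_f|_*\le VH/\sqrt T\le2\eta$.

Next, $P^2\preceq P$ and $d\le2M$. So (6) gives $\|Pr_{Q^*}\|_T^2\le Cd\bar\ell/T$ with probability at least $0.99$. Take $\Delta^2=\eta^2+Cd\bar\ell/T$.

In both cases Lemmas V.1 and V.2 give an $\varepsilon$-optimal policy. On the events used, $\|Sv_n\|\le C/\eta$, and the agents truncate each coordinate at this level. Each of the $k$ coordinates of a partial sum then takes $C\bar\ell$ bits, and the final index takes $\lceil\log_2M\rceil$. The total failure probability is below $0.1$. ∎

## VI. Lower Bounds

### A. Reduction to a Gaussian Test

Consider $q\in\{2,3\}$ parties and unknown vectors $a^1,\dots,a^q\in\mathbb R^d$ with $\|a^n\|^2\le E$. Party $n$ sees only $a^n+g^n$, where the $g^n$ are independent standard Gaussian vectors. A *$(K,E)$-test* is a board protocol whose decision is determined by the seed and the board, and which accepts with probability

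- at most $0.01$ when $\sum_na^n=0$;
- at least $0.6$ when $\sum_na^n=\pm Ke_j$ for some $j$.

Both lower bounds are trivial if $T>d/\varepsilon^2$, so assume $T\le d/\varepsilon^2$. For a large absolute constant $C_0$, let $K=2^L$ be the least power of two satisfying the first relation below, and define $E$ by the second:

$$K^2\ge C_0\ell\,(1+\varepsilon^2T+\varepsilon^2d),\qquad E=\frac{K^2}{C_0\varepsilon^2\ell}.\tag{8}$$

Then $L\le C\ell$.

**Lemma VI.1.** *If $N\ge q$, a successful $B$-bit protocol yields a $q$-party $(K,E)$-test with $B+C\ell$ bits.*

*Proof.* Each party simulates $\lfloor N/q\rfloor$ agents with identical costs. Any remaining agents have the constant cost $4\varepsilon$. Put

$$\sigma=\frac{4\varepsilon N}{K\lfloor N/q\rfloor}\le\frac{20\varepsilon}{K}.$$

The seed supplies the states and a diagonal matrix $\Omega$ of independent uniform signs. Write $\chi=(\chi_1,\dots,\chi_d)$. The agents of party $n$ are assigned the mean cost

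$$4\varepsilon+u\,\sigma\,\chi(i)\cdot\Omega a^n.\tag{9}$$

If $\sum_na^n=\pm Ke_j$, the network average has the form (1).

*Simulating the costs.* Let $\Phi$ have rows $\chi(\mathbf x_t)$ for $t<T$. For a sum $Z$ of independent positive semidefinite $d\times d$ matrices of norm at most $b$, the matrix Chernoff bound [26, Theorem 5.1.1] gives $\mathbb E\|Z\|\le(e-1)\|\mathbb EZ\|+b\log d$. Thus $\mathbb E\|\Phi\|^2\le2T+d\log d$. By (8), $\sigma\|\Phi\|\le1$ with probability at least $0.99$. Otherwise the parties reject.

Party $n$ draws a fresh standard Gaussian vector $\tilde g^n\in\mathbb R^T$ and forms

$$o^n=\sigma\Phi\Omega(a^n+g^n)+(I-\sigma^2\Phi\Phi^\top)^{1/2}\tilde g^n.$$

Given the seed, this vector is Gaussian with mean $\sigma\Phi\Omega a^n$ and identity covariance. The party feeds its agents the costs $4\varepsilon+\mathbf u_to^n_t$. These have mean (9) and fresh standard Gaussian noise, even when the actions are adaptive.

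*Boundedness.* Call a state $i$ bad if $|\sigma\chi(i)\cdot\Omega a^n|>1/2$ for some $n$. Since $\sigma^2E\le400/(C_0\ell)$, Hoeffding's inequality shows that a given state is bad with probability at most $6e^{-C_0\ell/3200}$. As $T\le e^{2\ell}$, no bad state is visited with probability at least $0.99$.

Suppose $\sum_na^n=\pm Ke_j$. At the bad states, replace every agent's mean cost by $\bar m$. For each $\Omega$ this gives a member of the single-feature family. The simulation has the law of a run on that member, outside an event of probability at most $0.02$. So its output $\pi$ is $\varepsilon$-optimal with probability at least $0.64$.

*The decision.* Let $\bar\pi(i)$ be the mean action of $\pi$ at state $i$. By (1), $\varepsilon$-optimality implies $|\sum\rho\bar\pi\chi_j|\ge3/4$. By Bessel's inequality, $j$ is then the unique index maximizing this correlation. The party simulating agent 1 announces a maximizing index. Each party announces that coordinate of $a^n+g^n$, truncated at $\pm(\sqrt E+K)$ and rounded to an integer. They accept if the sum has absolute value at least $K/2$. This takes $C\ell$ further bits.

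With probability at least $0.99$, all coordinates of all $g^n$ are at most $K/12$ in absolute value. The announced sum is then within $K/4+3/2<K/2$ of the true one. Both requirements on the test follow. ∎

### B. Three Agents

**Proposition VI.1.** *Let $K=2^L$ with $L\ge1$. Every three-party $(K,E)$-test with $B'$ bits satisfies*

$$(B'+1)^2\ge\frac{c\min\{d,E\}}{K^2L^5}.$$

*Proof.* Put $k=c_1\min\{d,E\}/(K^2L^5)$ and $p=k/(2d)$, where $c_1$ is a small absolute constant. We may assume $k\ge2$. Take $D_*,R,Y_s,\nu_s$ from Lemma IV.4, and let $|D_*|$ be the mass of $D_*$. By (5),

$$p\,(25|D_*|+2+10R)\le1.\tag{10}$$

Define

$$\lambda_s=\big(1-p(25|D_*|+2)\big)\delta_{(0,0,0)}+p\,(25D_*+Y_s).$$

For $s\in[0,1]$ this is a probability measure. Draw $(x_j,y_j,z_j)$, $j\le d$, independently from it, and set $(a^1,a^2,a^3)=(x,-y,-z)$. After parties 2 and 3 change the sign of their data, the observations have law $(\lambda_s*\Gamma)^{\otimes d}$, where $\Gamma$ is the standard Gaussian law on $\mathbb R^3$. The acceptance probability $\mathsf P(s)$ is a real polynomial in $s$, with values in $[0,1]$ on $[0,1]$.

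*Step 1: $\mathsf P$ rises quickly.* For small $c_1$, (5) gives $\mathbb E\sum_n\|a^n\|^2\le0.01E$ for all $s\in[0,1]$. So the norm constraint fails with probability at most $0.01$. At $s=0$ all coordinates are balanced, whence $\mathsf P(0)\le0.02$.

At $s=1/k$ each coordinate is unbalanced with probability $1/d$, and its imbalance is then $\pm K$. Exactly one coordinate is unbalanced with probability at least $1/e$. Therefore $\mathsf P(1/k)\ge0.6(1/e-0.01)>0.21$.

*Step 2: $|\mathsf P(s)|\le2^{B'}$ on the complex unit disc.* For $x\ne1$ let $G_x$ be the law $\mathcal N(x,1)$, and let $G_1$ be uniform on $[0,1]$. As measures, $G_1\le5\mathcal N(0,1)$ and $G_1\le5\mathcal N(1,1)$. Put

$$\tilde\nu_s=\sum_{x,y,z}\nu_s(x,y,z)\,G_x\otimes G_y\otimes\mathcal N(z,1),\qquad\vartheta=\lambda_s*\Gamma-p\tilde\nu_s.$$

The measure $\vartheta$ is nonnegative, for three reasons:

- The contributions of $Y_s$ cancel exactly, because $K\ne1$.
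- The contribution of $D_*$ to $\tilde\nu_s$ is at most $25D_**\Gamma$.
- The two atoms of weight $R$ contribute at most $10R\,\Gamma$, which is covered by the atom of $\lambda_s$ at the origin, by (10).

The mass of $\vartheta$ is $1-pw$, where $w$ is the mass of $\nu_s$.

Let $f,g,h$ be measurable functions from $\mathbb R^d$ to $[0,1]$. Expand $(\vartheta+p\tilde\nu_s)^{\otimes d}$, and consider a term with $m$ factors $p\tilde\nu_s$. Fix the other $d-m$ coordinates. Each party's smoothing kernel acts only on its own variable, so the kernels turn $f,g,h$ into functions on $\mathbb Z^m$ bounded by one. Lemma IV.2 then gives

$$\Big|\int f\otimes g\otimes h\ d(\lambda_s*\Gamma)^{\otimes d}\Big|\le\sum_m\binom dm(pw)^m(1-pw)^{d-m}=1.$$

Once all its randomness is fixed, the protocol accepts on a disjoint union of at most $2^{B'}$ product sets. Summing over these sets and averaging over the randomness proves the claim.

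*Step 3: comparison.* By Cauchy's estimate, every coefficient of $\mathsf P$ is at most $2^{B'}$ in absolute value. Its truncation $\mathsf P_n$ at degree $n=B'+7$ is therefore within $2^{-7}<0.01$ of $\mathsf P$ on $[0,1/2]$.

Markov's inequality for polynomials states that a polynomial of degree at most $n$, bounded by $b$ on an interval of length $l$, has derivative at most $2n^2b/l$ there. Hence

$$0.17\le\mathsf P_n(1/k)-\mathsf P_n(0)\le4.04\,n^2/k,$$

and $k\le24(B'+7)^2$. ∎

**Proof of Theorem III.1.** By (8),

$$\frac{\min\{d,E\}}{K^2}\ge\frac c\ell\min\Big\{\frac d{\varepsilon^2T},\frac1{\varepsilon^2},d\Big\}.$$

Combine Lemma VI.1, Proposition VI.1 and $L\le C\ell$. ∎

### C. Two Agents

**Proposition VI.2.** *Every two-party $(K,E)$-test with $B'$ bits satisfies $B'\ge ck/K^2$, where $k=\lfloor\min\{d,E/K^2\}\rfloor$.*

*Proof.* Take $a^1=x$ and $a^2=-y$, with $x,y\in[0,K]^k$ padded by zeros. Let $\Pi_{x,y}$ be the law of the seed and the board. Let $\mathrm h^2$ be the squared Hellinger distance, normalized to lie in $[0,1]$.

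Given the seed, the probability of each board factors as $\alpha(x)\beta(y)$. Multiply the inequality $2\sqrt{\beta(x)\beta(x')}\le\beta(x)+\beta(x')$ by $\sqrt{\alpha(x)\alpha(x')}$, sum over boards, and average over the seed. This gives the inequality of [11],

$$\mathrm h^2(\Pi_{x,x},\Pi_{x',x})\le2\,\mathrm h^2(\Pi_{x,x},\Pi_{x',x'}).$$

If $x_j=0$ and $x'=x+Ke_j$, the left side is at least an absolute constant, because the test distinguishes the two laws. Let $I(x)$ be the Fisher information matrix of the family $x\mapsto\Pi_{x,x}$. Integrating the derivative of $\sqrt{\Pi_{x,x}}$ along the segment and applying Cauchy–Schwarz,

$$c\le\mathrm h^2(\Pi_{x,x},\Pi_{x',x'})\le\frac K8\int_0^KI_{jj}(x+te_j)\,dt.$$

Average over the other coordinates and sum over $j$. This gives $ck\le K^2\,\mathbb E\operatorname{tr}I(x)$, for $x$ uniform on $[0,K]^k$.

The score $Z$ of the full observations has law $\mathcal N(0,2I_k)$. For any event of probability $\alpha$, Jensen's inequality applied to the Gaussian moment generating function gives $\|\mathbb E[Z\mid\text{event}]\|^2\le4\log(1/\alpha)$. The score of the board is the conditional mean of $Z$. Thus $\operatorname{tr}I(x)$ is at most four times the entropy of the board given the seed, which is at most $4B'\log2$. ∎

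**Proof of Theorem III.3.** By discarding features we may assume $d\le\varepsilon^{-2}$, and as before $T\le d/\varepsilon^2$. Then (8) gives $K^2\le C\ell(1+\varepsilon^2T)$ and $E/K^2\ge d/(C_0\ell)$. If $d<C_0\ell$ the claim is trivial. Otherwise $k\ge d/(2C_0\ell)$, and Lemma VI.1 and Proposition VI.2 give the result. ∎

## VII. Conclusion

With private costs and few bits, the price of decentralization changes sharply between two agents and three. Two agents retain a polylogarithmic dependence on the size of the function class, at the cost of a worse exponent in the accuracy. Three agents must, in the worst case, pay for the linear dimension of the class. For Hadamard features this dimension is the number of states, so the network does no better than it would with tables.

Three limitations remain. First, for $N\ge3$ the dependence on the bit budget is not settled beyond the polylogarithmic range. For $B$ well below $\min\{\sqrt d,1/\varepsilon\}$, the sample complexity lies between about $d/(\varepsilon^2B^2)$ and $d/(\varepsilon^2B)$. Second, the lower bounds use states that the controller cannot steer, and they do not cover learners that query states at will. Third, the scheme enumerates the function class, so its computational efficiency is a separate question.

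## References

[1] S. Kar, J. M. F. Moura, and H. V. Poor, "$\mathcal{QD}$-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," arXiv:1205.0047, 2012.

[2] H.-D. Lim and D. Lee, "A finite-time analysis of distributed Q-learning," arXiv:2405.14078, 2024.

[3] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," *ICML*, 2018.

[4] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Finite-sample analysis for decentralized batch multiagent reinforcement learning with networked agents," *IEEE Trans. Automat. Control*, 2021.

[5] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," *NeurIPS*, 2024.

[6] S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," arXiv:2607.21876, 2026.

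[7] Z. Liang, H. Zhang, and L. Xue, "Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost," arXiv:2609.00193, 2026.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[9] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan, "Distributed learning with sublinear communication," *ICML*, 2019.

[10] Y. Li, H. Lin, and D. P. Woodruff, "$\ell_p$-regression in the arbitrary partition model of communication," *COLT*, 2023.

[11] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[12] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *FOCS*, 2011.

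[13] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *STOC*, 2014.

[14] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," *CCC*, 2019.

[15] J. Kallaugher and E. Price, "Separations and equivalences between turnstile streaming and linear sketching," *STOC*, 2020.

[16] J. Draisma, E. Kushilevitz, and E. Weinreb, "Partition arguments in multiparty communication complexity," arXiv:0909.5684, 2009.

[17] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, 1992.

[18] S. Eberhard, F. Manners, and R. Mrazović, "Transversals in quasirandom latin squares," *Proc. London Math. Soc.*, 2023.

[19] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izv. Math.*, 2003.

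[20] N. J. Kalton and N. T. Peck, "Twisted sums of sequence spaces and the three space problem," *Trans. Amer. Math. Soc.*, 1979.

[21] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[22] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[23] T. Xie and N. Jiang, "$Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison," *UAI*, 2020.

[24] C. Jin, Q. Liu, and S. Miryoosefi, "Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms," *NeurIPS*, 2021.

[25] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[26] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
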